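# Bounded Optimality over All Boolean Circuits: Exact Values in Random Worlds and the Price of an Unknown Deadline

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A program is *bounded optimal* if no other program for the same machine earns more expected utility. Russell and Subramanian [10, 11] constructed such programs for a machine that runs sealed decision rules one after another. They asked for results on richer architectures, and for a complexity theory built on the idea. The obstacle is that optimality among *all* Boolean programs amounts to a circuit lower bound with the exact leading constant.

A second account of limited agents avoids machines altogether. In rational inattention [6, 14, 18] and information-theoretic bounded rationality [7], an agent optimizes subject to a limit on the mutual information between the world and its behaviour. These models are tractable, but they postulate the limit and do not derive it from running time.

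We connect the two accounts in the following setting. A world contains $N=2^n$ named objects, each with a hidden type. The agent is shown the names of $r$ uniformly drawn objects, and then acts and observes for $L$ ticks. Its program is any straight-line Boolean program that executes $\kappa N/n$ gates per tick. The task is finite and stays fixed as $n$ grows. We prove four things.

1. **The bounded optimal value has an exact limit** when types are assigned to names independently at random. The limit is the value of an information-constrained decision problem. A construction that takes time polynomial in $N$ comes within any fixed $\epsilon$ of it (Theorems 1 and 2). The task may have arbitrary dynamics and delayed rewards.
2. **For one object, the limit is a rational inattention problem.** For two or more objects it is a different problem, whose value can lie above or below the usual one.
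3. **Not knowing the deadline costs a factor $e$ in speed for one object, and a factor 4 for two or more**, in the worst case over tasks (Theorem 3). Both constants are exact.
4. **The scheduling problem of [10] occurs as a limiting case.** For every instance with integer times, there are tasks on which its optimal rule sequence is within $\epsilon$ of the best program of any kind, in large random worlds (Theorem 4).

The closest earlier result is Pippenger's [8], which extends the bounds of Shannon [13] and Lupanov [5] to approximate computation. It is essentially the case of one object, one tick and a right-or-wrong utility. Chashkin [1] studied exact computation by circuits that may stop early. Our construction combines the circuits of Lupanov and Uhlig [16] with successive refinement codes [4, 9]. The matching bound for several objects and ticks rests on a regularity lemma that respects the order of computation. We prove it by Tao's entropy increment method [15].

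The sufficiency of a factor 4 is due to Russell and Zilberstein [12]; see also [11]. Its necessity was known for schedules of sealed procedures [19], and 4 and $e$ are the deterministic and randomized ratios of online bidding [2]. Those lower bounds do not cover a program that shares work between procedures or runs them in part. Ours do, and they need no complexity assumption.

Section 2 explains the choice of machine and world. Section 3 gives the definitions, the construction and the results for each time regime. Proofs are in the appendix.

## 2 Bounded Optimality

A production system whose rules are Boolean circuits, matched in a fixed order, is a straight-line program. We allow every such program. Rules may be partial, may read each other's intermediate results, and may react to what happens during the episode. We do not allow jumps or indexed memory, so knowledge takes time to consult.

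About $N/n$ gates are needed to recall one arbitrary bit about each of $N$ objects. The speeds we study are therefore those at which an agent can consult only part of what its designer knows before it must act.

A program may do better if an object's name reveals its type through a simple formula. Drawing the types at random removes this kind of structure. It leaves the structure of the task, that is, the way types, actions and time combine to determine utility.

## 3 Constructing Bounded Optimal Circuits

Logarithms are to base 2, $h$ is the binary entropy function, and distances between distributions are in total variation.

**Definition 1** *Task: a finite set of types $\Theta$ with a distribution $\pi$ of full support, integers $r,L\ge1$, finite sets of actions and observations, an observation law, and a utility $U\in[0,1]$.*

At tick $\ell$ the agent takes an action $a_\ell$ and then receives an observation $o_\ell$. The law of $o_\ell$ may depend on the types $\theta_1,\dots,\theta_r$ and on all actions and observations so far. A *history* lists the types, actions and observations, and $U$ is any function of the history. Other bounded utilities are covered by rescaling.

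**Definition 2** *World: a map $T:\{0,1\}^n\to\Theta$. In a random world the values $T(x)$ are independent with law $\pi$.*

An episode draws names $x_1,\dots,x_r$ independently and uniformly, and sets $\theta_i=T(x_i)$. The designer knows $T$. The running agent sees only the names and the observations.

**Definition 3** *Program of speed $\kappa>0$: a sequence of arbitrary two-input Boolean gates, divided into $L$ segments of at most $\kappa N/n$ gates each. A gate in segment $\ell$ may read the names, the observations before tick $\ell$, and any earlier gate. The action $a_\ell$ is read, in a fixed encoding, from designated gates in the first $\ell$ segments.*

The value of a program in $T$ is its expected utility. We write $V^*_\kappa(T)$ for the largest value. Coin flips would not raise it, since they can be fixed at their best outcomes.

### 3.1 Attention plans

**Definition 4** *Attention plan of capacity $\kappa$: a joint law $Q$ of a type $\theta\sim\pi$ and finite-valued signals $Z^1,\dots,Z^L$ such that*

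$$I(\theta;Z^{\le\ell})\le\kappa\ell\qquad(\ell=1,\dots,L).$$

Each of the $r$ objects receives an independent copy of $(\theta,Z^1,\dots,Z^L)$. A *policy* chooses $a_\ell$ as a function of the earlier observations and of all the objects' signals up to tick $\ell$. Let $W(Q)$ be the value of the best policy, and let

$$F(\kappa)=\sup\{W(Q):Q\text{ has capacity }\kappa\}.$$

This quantity involves neither $n$ nor a machine. We also use $W(Q)$ for laws $Q$ that violate the conditions of Definition 4.

**Lemma 1** *For every $\kappa,\epsilon>0$ there is a $\gamma>0$ with the following property. If the type marginal of $Q$ is within $\gamma$ of $\pi$, and $I(\theta;Z^{\le\ell})\le\kappa\ell+\gamma$ for all $\ell$, then $W(Q)\le F(\kappa)+\epsilon$.*

### 3.2 The construction algorithm

The construction uses two known tools. The first is a successive refinement code [9].

**Lemma 2** *Fix a plan $Q$ and $\eta>0$, and put $R_\ell=I(\theta;Z^\ell\mid Z^{<\ell})$. There is a $\gamma_0>0$ such that, for all large $b$, every string of $b$ types with frequencies within $\gamma_0$ of $\pi$ can be encoded as $(c_1,\dots,c_L)$ so that:*

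- *$c_\ell$ has a fixed length of at most $b(R_\ell+\eta)$ bits;*
- *a fixed decoder turns $c_1,\dots,c_\ell$ into a string of $b$ values of $Z^\ell$;*
- *the joint frequencies of the types and decoded signals are within $\eta$ of $Q$.*

The second is due to Lupanov [5] for $r=1$ and to Uhlig [16] in general; see [17].

**Lemma 3** *Fix $r$ and $\eta>0$. For all large $m$, any Boolean function of $m$ bits can be evaluated at $r$ separate inputs by one circuit of at most $(1+\eta)2^m/m$ gates. The circuit can be found in time polynomial in $2^m$.*

Given a plan and a policy, the algorithm proceeds as follows. The constants are chosen in the appendix.

**procedure** C($T$)

1. Make a little slack in the plan by blanking all of an object's signals with a small probability.
2. Find an affine permutation of the names under which almost every block of $b$ consecutive names has type frequencies near $\pi$.
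3. Encode each block by Lemma 2.
4. Use Lemma 3 to build gates that look up $c_1$, then $c_2$, and so on, for the blocks containing the $r$ names.
5. End each segment with gates that decode the signals and apply the policy.

**Theorem 1** *Fix a task, a plan of capacity $\kappa$, a policy and $\epsilon>0$. There is a $\gamma>0$ such that the following holds for all large $n$ and every world whose type frequencies are within $\gamma$ of $\pi$. Procedure C runs in time polynomial in $N$ and returns a program of speed $\kappa$. The program's distribution of histories is within $\epsilon$ of the policy's.*

This guarantee does not require a random world.

### 3.3 Optimality of the construction

An arbitrary program need not treat the objects separately or compute anything that resembles a signal. We have to extract signals from its behaviour.

Write $x=(x_1,\dots,x_r)$. Let $\alpha_\ell(x)$ be the program's *contingent action* at tick $\ell$, that is, the map it induces from $o_1,\dots,o_{\ell-1}$ to $a_\ell$. The function $\alpha_\ell$ has a range of constant size and is determined by the first $\ell$ segments.

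A *labelling* is a function $Y$ on names. We write $\mathbf Y=(Y(x_1),\dots,Y(x_r))$ for uniformly random $x$.

**Lemma 4** *Fix $\eta>0$ and put $B_{L+1}=|\Theta|$. There are constants $B_1,\dots,B_L$, independent of $n$, such that every program has labellings $Z^1,\dots,Z^L$ with these properties. The labelling $Z^\ell$ has at most $B_\ell$ values and is determined by the functions $\alpha_1,\dots,\alpha_\ell$. For every labelling $Y$ with at most $B_{\ell+1}$ values,*

$$I\big(\alpha_{\le\ell}(x);\mathbf Y\mid\mathbf Z^{\le\ell}\big)\le\eta^2.$$

These labellings may be very hard to compute. The next lemma needs only that there are few of them.

**Lemma 5** *Fix $\ell$, $B$ and $\gamma>0$. To each program of speed $\kappa$ attach a labelling $Z$ with at most $B$ values, determined by $\alpha_1,\dots,\alpha_\ell$ alone. With probability $1-2^{-\Omega(N)}$ over a random world, every attached labelling satisfies $I(T(x_1);Z(x_1))\le\kappa\ell+\gamma$. The information is computed with the world fixed and $x_1$ uniform.*

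**Theorem 2** *Fix a task and $\kappa,\epsilon>0$. In a random world, with probability $1-2^{-\Omega(N)}$,*

$$|V^*_\kappa(T)-F(\kappa)|\le\epsilon,$$

*and procedure C, given a suitable fixed plan and policy, returns a program of value at least $V^*_\kappa(T)-\epsilon$.*

Suppose that $r=1$ and there are no observations. By data processing, the actions themselves can serve as signals. Hence

$$F(\kappa)=\max\{E\,U:\ I(\theta;a_1,\dots,a_\ell)\le\kappa\ell\text{ for all }\ell\}.\tag{1}$$

This is a dynamic rational inattention problem, and a finite convex program. The information capacity of that theory is the gate speed, measured in units of $N/n$.

### 3.4 Results for fixed time cost

In the three regimes of [10] there are no observations, and an action has a quality $u(\theta_1,\dots,\theta_r,a)$. Let $\Phi(R)$ be the supremum of expected quality when each object emits one signal carrying at most $R$ bits about its type.

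Under a fixed time cost, the agent takes null actions until some tick $D\le L$. It then commits to an action $a$ and receives $u-cD$.

**Corollary 1** *Let $r=1$. Let $Y_\ell=(D,a)$ if $D\le\ell$, and let $Y_\ell$ be blank otherwise. Then*

$$F(\kappa)=\max\{E[u-cD]:I(\theta;Y_\ell)\le\kappa\ell\text{ for all }\ell\}\ \ge\ \max_{\ell\le L}\Big[\Phi(\kappa\ell)-c\,\frac{\ell+1}{2}\Big].$$

In [10] the optimal strategy for this regime is a single complete rule. Here a program that always commits at the same tick earns at most $\max_\ell[\Phi(\kappa\ell)-c\ell]$ in the limit. Partial rules reach the same quality with about half the delay.

### 3.5 Results for fixed deadline

With a deadline at tick $T_d$, we have $F(\kappa)=\Phi(\kappa T_d)$. For one object we can also describe the behaviour of near-optimal programs. Although they are deterministic, their choice frequencies follow the logit law of [6].

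**Corollary 2** *Let $r=1$ and $\Phi(\kappa T_d)<E\max_a u(\theta,a)$. There is a $\beta>0$ such that the following holds almost surely for a sequence of random worlds, one for each $n$. For any programs of speed $\kappa$ whose values tend to $F(\kappa)$, every limit point $p$ of the joint law of type and action satisfies*

$$p(a\mid\theta)\propto p(a)\,2^{\beta u(\theta,a)}.$$

With several objects there are two departures from rational inattention. Each signal concerns a single object, and the capacity is charged only once.

For example, let the types be fair bits, with $r=2$ and $L=1$. For $\kappa<1$ define $\mu(\kappa)\in(0,1)$ by $1-h\big((1+\mu)/2\big)=\kappa$. We compare with an agent that may choose any signal about the pair carrying $\kappa$ bits.

| Task | Bounded optimal limit | Unrestricted signal |
|---|---|---|
| Say whether the two bits agree | $(1+\mu(\kappa)^2)/2$ | $(1+\mu(\kappa))/2$ |
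| Report both bits, half a point each | $(1+\mu(\kappa))/2$ | $(1+\mu(\kappa/2))/2$ |

The bounded optimal agent does worse on the first task and better on the second.

### 3.6 Results for stochastic deadlines

Now the deadline falls at tick $\ell$ with probability $P(\ell)$, and the current action is then executed. Thus $U=\sum_\ell P(\ell)\,u(\theta_1,\dots,\theta_r,a_\ell)$. Write $F_P$ for the corresponding $F$.

A designer who was told the deadline in advance would earn $\sum_\ell P(\ell)\Phi(\kappa\ell)$ in the limit. We ask how much extra speed replaces that knowledge.

**Theorem 3** *Let $\sigma_1=e$, and let $\sigma_r=4$ for $r\ge2$.*

*(a) For every task of this form with $r$ objects and all $\kappa,\epsilon>0$, a single plan of capacity $\sigma_r\kappa$ gives expected quality at least $\Phi(\kappa\ell)-\epsilon$ at every tick $\ell$. Hence, for every $P$,*

$$F_P(\sigma_r\kappa)\ge\sum_\ell P(\ell)\Phi(\kappa\ell).$$

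*(b) For every $r$ and every $0<\sigma<\sigma_r$, there are a task with $r$ objects and a distribution $P$ such that*

$$F_P(\sigma)<\sum_\ell P(\ell)\Phi(\ell).$$

Procedure C turns the plan in (a) into one deterministic program that serves all deadlines. By Theorem 2, the gap in (b) applies to every program in almost every large random world, including programs designed for $P$. The factor 4 in the universal programs of [11, 12] therefore cannot be lowered on this machine by any sharing of work.

### 3.7 Dynamic programming revisited

Consider rules $1,\dots,m$ with qualities $q_j\in[0,1]$ and positive integer times $t_j$. The value of a sequence of rules is the expected best quality completed by the deadline, or zero if none is completed. Let $V_{\rm seq}$ be the optimum, which the dynamic program of [10] computes.

**Definition 5** *Recall task: a type consists of independent uniform strings $\theta[j]$, where $\theta[j]$ has $t_j$ bits. An action selects an index $j$ and guesses $\theta_i[j]$ for each of the $r$ objects. Its quality is $q_j$ if every guess is right, and zero otherwise.*

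**Theorem 4** *There is a $\beta>0$, depending only on the $t_j$, such that for every $r$ and $P$ the recall task satisfies*

$$V_{\rm seq}\le F_P(1)\le V_{\rm seq}+m(1-\beta)^r.$$

### 3.8 Learning from records

Suppose the designer does not know $T$. For each name it has a training *record* $\rho$ from a fixed finite set. Records are drawn independently, through a fixed channel, from the objects' types.

**Corollary 3** *In random worlds, the largest expected value attainable by any map from records to programs of speed $\kappa$ tends to $\sup W(Q)$. The supremum is over signals that depend on the type only through the record and satisfy $I(\rho;Z^{\le\ell})\le\kappa\ell$ for all $\ell$. Procedure C, applied to the records, attains this limit to within any fixed $\epsilon$.*

Thus the learning method and the program it produces are jointly optimal in the limit.

## 4 Summary

We have determined the limiting bounded optimal value of every fixed finite task, over all straight-line Boolean programs, in random worlds. An efficient construction approaches this value. The result derives rational inattention from running time for a single object and shows how that theory changes for several. It also fixes the price of an unknown deadline at $e$ and 4 respectively.

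The lower bounds come from counting, so they identify no explicit world. They do not apply to machines with indexed memory. We have also assumed that all names appear at the start of the episode and that the world assigns properties only to single objects. Objects that arrive during deliberation, and random relations between objects, remain to be treated.

## 5 Bibliography

[1] Chashkin, A. V. (1997) On the mean time for computing values of Boolean functions (in Russian). *Diskretnyi Analiz i Issledovanie Operatsii*, Ser. 1, **4**(1).

[2] Chrobak, M., Kenyon, C., Noga, J., and Young, N. E. (2008) Incremental medians via online bidding. *Algorithmica* **50**, 455–478.

[3] Csiszár, I., and Körner, J. (2011) *Information theory*, 2nd ed. Cambridge University Press.

[4] Equitz, W. H. R., and Cover, T. M. (1991) Successive refinement of information. *IEEE Transactions on Information Theory* **37**, 269–275.

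[5] Lupanov, O. B. (1958) On a method of circuit synthesis (in Russian). *Izvestiya VUZ, Radiofizika* **1**, 120–140.

[6] Matějka, F., and McKay, A. (2015) Rational inattention to discrete choices: A new foundation for the multinomial logit model. *American Economic Review* **105**, 272–298.

[7] Ortega, P. A., Braun, D. A., Dyer, J., Kim, K.-E., and Tishby, N. (2015) Information-theoretic bounded rationality. arXiv:1512.06789.

[8] Pippenger, N. (1977) Information theory and the complexity of Boolean functions. *Mathematical Systems Theory* **10**, 129–167.

[9] Rimoldi, B. (1994) Successive refinement of information: Characterization of the achievable rates. *IEEE Transactions on Information Theory* **40**, 253–259.

[10] Russell, S., and Subramanian, D. (1992) Constructing bounded optimal systems. Manuscript.

[11] Russell, S., and Subramanian, D. (1995) Provably bounded-optimal agents. *Journal of Artificial Intelligence Research* **2**, 575–609.

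[12] Russell, S., and Zilberstein, S. (1991) Composing real-time systems. In *Proc. IJCAI-91*.

[13] Shannon, C. E. (1949) The synthesis of two-terminal switching circuits. *Bell System Technical Journal* **28**, 59–98.

[14] Sims, C. A. (2003) Implications of rational inattention. *Journal of Monetary Economics* **50**, 665–690.

[15] Tao, T. (2006) Szemerédi's regularity lemma revisited. *Contributions to Discrete Mathematics* **1**, 8–28.

[16] Uhlig, D. (1974) On the synthesis of self-correcting schemes from functional elements with a small number of reliable elements. *Mathematical Notes* **15**, 558–562.

[17] Wegener, I. (1987) *The complexity of Boolean functions.* Wiley–Teubner.

[18] Zhong, W. (2022) Optimal dynamic information acquisition. *Econometrica* **90**, 1537–1582.

[19] Zilberstein, S., Charpillet, F., and Chassaing, P. (2003) Optimal sequencing of contract algorithms. *Annals of Mathematics and Artificial Intelligence* **39**, 1–18.

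## 6 Appendix I: Proofs of Theorems

We use two facts throughout. First, if $Q$ and $Q'$ are within $\delta$, then any policy has history distributions within $r\delta$ under them. Second, replacing all of an object's signals by a new blank symbol, independently with probability $\delta$, multiplies every $I(\theta;Z^{\le\ell})$ by $1-\delta$. Together these give $F((1-\delta)\kappa)\ge F(\kappa)-r\delta$. Since $F$ is nondecreasing, it is continuous on $(0,\infty)$.

**Proof of Lemma 1.** Let $\pi'$ be the type marginal of $Q$, and put $\delta=\gamma/\min_\theta\pi(\theta)$ with $\gamma$ small. Then $(1-\delta)\pi'\le\pi$. With probability $1-\delta$ draw from $Q$. Otherwise draw the type from $(\pi-(1-\delta)\pi')/\delta$ and emit blanks.

The result has type marginal $\pi$. Its information at tick $\ell$ is at most $h(\delta)+\kappa\ell+\gamma$. Hence $W(Q)\le F(\kappa+\gamma+h(\delta))+r\delta$, and this bound tends to $F(\kappa)$ as $\gamma\to0$. ∎

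**Proof of Lemma 2.** Given a string $w$ of types, divide the occurrences of each $\theta$ among the signal sequences in proportion to $Q(\cdot\mid\theta)$, rounding to integers. This defines joint frequencies $Q'$ within $\gamma_0+O(1/b)$ of $Q$. There are polynomially many possible $Q'$, so $c_1$ can name it with $O(\log b)$ bits.

Suppose the signal strings $z^{<\ell}$ have been chosen so that $(w,z^{<\ell})$ has the frequencies prescribed by $Q'$. Draw $z^\ell$ uniformly among the strings for which $(z^{<\ell},z^\ell)$ has the prescribed frequencies. By the standard estimates for multinomial coefficients [3], the triple $(w,z^{<\ell},z^\ell)$ has the prescribed frequencies with probability at least

$$b^{-O(1)}\,2^{-bI_{Q'}(\theta;Z^\ell\mid Z^{<\ell})}.$$

There are at most $|\Theta|^b$ strings $w$. So for each $Q'$ and $z^{<\ell}$, some list of $b^{O(1)}2^{bI_{Q'}(\theta;Z^\ell\mid Z^{<\ell})}$ draws serves every compatible $w$. Let $c_\ell$ give a position in this list. Mutual information is continuous on a fixed alphabet, so small $\gamma_0$ and large $b$ give the stated bounds. ∎

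**Proof of Lemma 3.** Lupanov's explicit construction gives $(1+o(1))2^m/m$ gates for one input. We recall Uhlig's reduction.

Write an input as $(i,y)$, where $0\le i<K$ and $K$ is a constant power of two. Put $f_i(y)=f(i,y)$ and $f_{-1}=f_K=0$. Let $g_j=f_{j-1}\oplus f_j$ for $0\le j\le K$. For two inputs with $i\le i'$,

$$f_i(y)=\bigoplus_{j\le i}g_j(y),\qquad f_{i'}(y')=\bigoplus_{j>i'}g_j(y').$$

Each $g_j$ is needed at no more than one argument, and the routing takes $O(m)$ gates. By pairing inputs, $2^k$ evaluations of $f$ reduce to $2^{k-1}$ evaluations of each $g_j$. Induction gives $(1+1/K)^k(1+o(1))2^m/m$ gates. Take $2^k\ge r$ and $K$ large. ∎

**Proof of Theorem 1.** We may assume $\epsilon<1$. Blank the signals with probability $\delta=\epsilon/(2r)$, extend the policy arbitrarily to blanks, and call the new plan $Q$. Its capacity is $(1-\delta)\kappa$. Choose $\eta\le\epsilon/(4r)$ so that

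$$(1+2\eta)\big((1-\delta)\kappa+\eta\big)<\kappa.\tag{2}$$

Take $\gamma_0$ from Lemma 2, put $\gamma=\gamma_0/2$, and let $b$ be a large constant power of two.

*Blocks.* Identify the names with the field of order $N$, and permute them by a random map $x\mapsto\lambda x+\lambda'$ with $\lambda\ne0$. Any two positions then hold a uniform pair of distinct names. The frequency of a type in a block therefore has variance at most $1/b$, and its mean is the frequency in the world.

By Chebyshev's inequality, for large $b$ the expected fraction of blocks farther than $\gamma_0$ from $\pi$ is at most $\eta$. Some map achieves this, and we find it by trying all of them. Encode the good blocks and give the others arbitrary codes.

For a uniform name, the type and decoded signals now have a law within $2\eta$ of $Q$. The $r$ names are independent. The distribution of histories is thus within $r\delta+2r\eta\le\epsilon$ of the policy's.

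*Gates.* The permutation is affine over $GF(2)$ and takes $O(n^2)$ gates. Each code bit is a function of the $n-\log b$ bits that name a block. By Lemma 3, evaluating it for all $r$ objects takes at most $(1+2\eta)N/(bn)$ gates when $n$ is large. So $c_1,\dots,c_\ell$ are available after at most

$$(1+2\eta)\big((1-\delta)\kappa+\eta\big)\,\ell N/n+O(n^2)$$

gates. These gates read no observations, so they can fill the segments in order. Reserve a constant number of gates at the end of each segment for the decoder and the policy. By (2), every code is ready in time. ∎

**Proof of Lemma 4.** Let $J$ be a positive integer such that $J\eta^2$ is at least the logarithm of the number of sequences of contingent actions. Define $B_\ell=B_{\ell+1}^{\,J}$, working down from $\ell=L$.

Construct the labellings in increasing order of $\ell$. Start with $Z^\ell$ constant. While some $Y$ with at most $B_{\ell+1}$ values violates the inequality, append the lexicographically first such $Y$ to $Z^\ell$.

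Each step lowers $H(\alpha_{\le\ell}(x)\mid\mathbf Z^{\le\ell})$ by more than $\eta^2$. There are therefore at most $J$ steps, and $Z^\ell$ has at most $B_\ell$ values. The procedure consults only $\alpha_1,\dots,\alpha_\ell$. ∎

**Proof of Lemma 5.** The first $\ell$ segments form a circuit with at most $s=\lfloor\kappa\ell N/n\rfloor$ gates, $v=O(n)$ inputs and $O(1)$ outputs. After duplicates are removed, it has $s'\le s$ gates that compute distinct functions. Numbering these gates in all possible orders gives $s'!$ distinct descriptions. The number of tuples of functions $(\alpha_1,\dots,\alpha_\ell)$ is therefore at most

$$s^{O(1)}\sum_{s'\le s}\frac{\big(16(s+v)^2\big)^{s'}}{s'!}\le2^{s\log s+O(s)}\le2^{(\kappa\ell+o(1))N}.$$

Now fix a labelling $Z$. The probability that $(T,Z)$ has given joint frequencies $Q$ is at most

$$2^{-N\sum_zQ(z)\,\mathrm{KL}(Q(\cdot\mid z)\,\|\,\pi)}\le2^{-NI_Q(\theta;Z)},$$

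by [3]. There are at most $(N+1)^{B|\Theta|}$ choices of $Q$. A union bound over labellings and frequencies gives a failure probability of at most $2^{-(\gamma-o(1))N}$. ∎

**Proof of Theorem 2.** Fix $\epsilon'=\epsilon/4$ and $\eta=\epsilon'/L$. Choose a plan and policy of value at least $F(\kappa)-\epsilon'$. Let $\gamma$ be small enough for both Lemma 1 and Theorem 1 with accuracy $\epsilon'$.

With probability $1-2^{-\Omega(N)}$, the type frequencies are within $\gamma$ of $\pi$, and Lemma 5 holds for every $\ell$ with the labellings $Z^{\le\ell}$ of Lemma 4. Fix such a world. By Theorem 1, procedure C achieves at least $F(\kappa)-2\epsilon'$.

Now take any program. Let $Q$ be the law of $(T,Z^1,\dots,Z^L)$ at a uniform name. Lemma 1 gives $W(Q)\le F(\kappa)+\epsilon'$. The $r$ names give independent copies of $Q$. It remains to compare the program with the best policy for $Q$.

Put $Z^{L+1}=T$. Let $G_L(\mathbf z^{\le L+1},d_{\le L})$ be the expected utility of the contingent actions $d_{\le L}$ when the types are $\mathbf z^{L+1}$. For $\ell=L,\dots,1$ define

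$$\bar G_\ell(\mathbf z^{\le\ell},d_{\le\ell})=E\big[G_\ell(\mathbf Z^{\le\ell+1},d_{\le\ell})\mid\mathbf Z^{\le\ell}=\mathbf z^{\le\ell}\big],$$

$$G_{\ell-1}(\mathbf z^{\le\ell},d_{<\ell})=\max_{d_\ell}\bar G_\ell(\mathbf z^{\le\ell},d_{\le\ell}).$$

A policy is exactly a choice of each $d_\ell$ as a function of $\mathbf z^{\le\ell}$. Backward induction therefore gives $E\,G_0(\mathbf Z^1)=W(Q)$. The program's value is $E\,G_L(\mathbf Z^{\le L+1},\alpha_{\le L})$.

Apply Lemma 4 with $Y=Z^{\ell+1}$. By Pinsker's inequality, the law of $(\alpha_{\le\ell},\mathbf Z^{\le\ell+1})$ is within $\eta$ of its version in which $\alpha_{\le\ell}$ and $\mathbf Z^{\ell+1}$ are independent given $\mathbf Z^{\le\ell}$. Since $G_\ell\in[0,1]$,

$$E\,G_\ell(\mathbf Z^{\le\ell+1},\alpha_{\le\ell})\le E\,\bar G_\ell(\mathbf Z^{\le\ell},\alpha_{\le\ell})+\eta\le E\,G_{\ell-1}(\mathbf Z^{\le\ell},\alpha_{<\ell})+\eta.$$

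Chaining these inequalities bounds the program's value by $W(Q)+L\eta\le F(\kappa)+2\epsilon'$. Both claims follow. ∎

**Proof of Corollary 1.** Actions after the commitment may be replaced by null actions, so the equality is (1). For the inequality, take a signal that attains $\Phi(\kappa\ell)$. Show it at a tick $D$ that is uniform on $\{1,\dots,\ell\}$ and independent of the type and signal, and commit at once. The information by tick $j\le\ell$ is at most $(j/\ell)\kappa\ell=\kappa j$, and $ED=(\ell+1)/2$. ∎

**Proof of Corollary 2.** Apply Lemma 5 with the action at the deadline as the labelling. By the Borel–Cantelli lemma, almost surely every limit point $p$ has type marginal $\pi$ and satisfies $I(\theta;a)\le\kappa T_d$. It therefore maximizes $Eu$ under these constraints.

The information constraint is convex and strictly feasible. So there is a multiplier $\lambda\ge0$ such that every maximizer also maximizes $Eu-\lambda I(\theta;a)$. The hypothesis on $\Phi$ excludes $\lambda=0$.

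Now $I(\theta;a)=\min_\nu E\,\mathrm{KL}(p(\cdot\mid\theta)\,\|\,\nu)$, and the minimum is attained at the action marginal of $p$. With $\nu$ fixed at that marginal, each $p(\cdot\mid\theta)$ must maximize expected quality minus $\lambda\,\mathrm{KL}(\cdot\,\|\,\nu)$. The unique solution has the stated form with $\beta=1/\lambda$. ∎

**Proof of Theorem 3(a).** For each positive integer $s$, fix a signal "of size $s$" that carries at most $\kappa s$ bits and gives quality at least $\Phi(\kappa s)-\epsilon$. Draw these signals independently given the type. The information in any collection of them is then at most the sum of their separate informations.

For general $r$, show by tick $\ell$ the signals of sizes $2^j<2\ell$, where $j\ge0$. The largest size is at least $\ell$, and the sizes sum to less than $4\ell$.

For $r=1$, let $\xi$ be uniform on $[0,1)$ and independent of the type. Put $s_j=e^{\xi+j}$ for $j\ge0$. By tick $\ell$, show the signals of sizes $\lfloor s_j\rfloor$ for all $s_j<e\ell$. Only finitely many schedules arise over $L$ ticks, and we include the schedule in $Z^1$.

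The largest size shown is at least $\ell$. The information is at most

$$\kappa\,E\sum_{s_j<e\ell}s_j=\kappa\int_1^{e\ell}ds<e\kappa\ell.$$

In both cases the policy acts on the largest signal shown. ∎

**Proof of Theorem 3(b).** We first choose integers $M<L$, and then a small $\omega>0$. Use the recall task with indices $j=M+1,\dots,L$, lengths $t_j=j$ and qualities $q_j=1-\omega^j$. Let $P(\ell)=\omega^{-\ell}/\Lambda$ for $M<\ell\le L$, where $\Lambda$ normalizes.

Call one minus the quality the *loss*. For a known deadline $\ell$, showing $\theta[\ell]$ gives loss $\omega^\ell$. The average of these losses under $P$ is $(L-M)/\Lambda$. It suffices to rule out a plan of capacity $\sigma$ with expected loss at most $2(L-M)/\Lambda$. Suppose there is one.

Say that tick $\ell$ *fails* unless its action is a correct answer with index at least $\ell$. A failure loses at least $\omega^{\ell-1}$. Each tick $\ell>M$ therefore fails with probability at most $2L\omega$.

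Put $\beta=\sqrt\omega$ and $\delta=2L\sqrt\omega$. Say that index $j$ is *known* for an object at tick $\ell$ if, at that tick or an earlier one, some value of $\theta[j]$ had posterior probability at least $1-\beta$. Let $p_j(\ell)$ be the probability of this event. It is nondecreasing in $\ell$.

If no index $j\ge\ell$ is known for all the objects, then tick $\ell$ fails with conditional probability at least $\beta$. Hence, for $M<\ell\le L$,

$$\Pr[\text{some }j\ge\ell\text{ is known for all objects at tick }\ell]\ge1-\delta.\tag{3}$$

Stop an object's signals when $j$ first becomes known, or at tick $\ell$ if that is sooner. If $j$ is known at that point, the posterior entropy of $\theta[j]$ is at most $h(\beta)+\beta j$. Thus

$$I(\theta[j];Z^{\le\ell})\ge\big(1-h(\beta)-\beta\big)\,j\,p_j(\ell).$$

The strings are independent, so these informations sum to at most $I(\theta;Z^{\le\ell})$. With $\sigma'=\sigma/(1-h(\beta)-\beta)$ we obtain

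$$\sum_j j\,p_j(\ell)\le\sigma'\ell.\tag{4}$$

For fixed $M$ and $L$, we have $\delta\to0$ and $\sigma'\to\sigma$ as $\omega\to0$.

*One object.* Take $L=M^2$. With probability at least $1-L\delta$, the event in (3) holds at every tick after $M$. On that event put $j_0=M$, and let $j_{i+1}>j_i$ be an index known at tick $j_i+1$. Continue until $L$ is reached.

Draw an independent tick $D\in\{M+1,\dots,L\}$ with $\Pr[D>j]=M/j$ for $M\le j<L$. Averaged over $D$, the sum of the indices known at $D$ is at least

$$M\sum_i\frac{j_{i+1}}{j_i}\ \ge\ eM\sum_i\ln\frac{j_{i+1}}{j_i}\ =\ eM\ln M,$$

because $y\ge e\ln y$. Also $ED\le M(2+\ln M)$. Averaging (4) over $D$ gives

$$\sigma'\ge(1-L\delta)\,\frac{e\ln M}{2+\ln M}.$$

For $\sigma<e$, this is false when $M$ is large and $\omega$ is small.

*Two or more objects.* The objects are independent, so (3) implies

$$\sum_{j\ge\ell}p_j(\ell)^2\ge1-\delta.\tag{5}$$

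Choose $M$ and $s$ with $\sigma(1+1/M)<s<4$. Put $g=(2-\sqrt s)/2$, and choose $L>M\cdot32^{4/g^2}$. Take $\omega$ small enough that

$$\sigma'(1+1/M)\le s,\qquad\delta\le\tfrac12,\qquad2(1-\delta)^{1/4}\ge\sqrt s+g.$$

Define

$$X(t)=\frac1t\sum_{j\le t}j\,p_j(t).$$

Then $X(M)=0$, and (4) gives $X(t)\le s$. We show that every $t$ with $M\le t<L$ has a successor $t'\le L$ such that

$$t<t'\le32t\qquad\text{and}\qquad X(t')\ge X(t)+g^2.\tag{6}$$

Abbreviate $p_j=p_j(t+1)$. Let $t'>t$ maximize $p_j$ among $j>t$, and set

$$p=p_{t'},\qquad S_1=\sum_{t<j\le t'}p_j,\qquad S_2=\sum_{j\ge t'}p_j,\qquad z=X(t)+S_1-p.$$

Since $(S_1-p)(S_2-p)\ge0$, inequality (5) gives

$$S_1S_2\ge p\,(S_1+S_2-p)\ge\sum_{j>t}p_j^2\ge1-\delta.\tag{7}$$

Inequality (4) at tick $t+1$ gives

$$zt+S_2t'\le st.\tag{8}$$

It follows that $z<s$, that $S_2\le s$, and that $S_1\le z+S_2\le s$. By (7) and (8),

$$t'/t\le s/S_2\le sS_1/(1-\delta)\le32.$$

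Next, monotonicity of $p_j(\cdot)$ and (8) give

$$X(t')\ge p+\frac{zt}{t'}\ge p+\frac{zS_2}{s-z}.$$

By the inequality of arithmetic and geometric means,

$$\frac{zS_2}{s-z}-z=\frac{sS_2}{s-z}+(s-z)-S_2-s\ge-\big(\sqrt s-\sqrt{S_2}\big)^2.$$

Therefore $X(t')\ge X(t)+S_1-(\sqrt s-\sqrt{S_2})^2$.

From (7), $\sqrt{S_1}+\sqrt{S_2}\ge2(1-\delta)^{1/4}\ge\sqrt s+g$. Since $\sqrt s\ge\sqrt{S_2}$, this gives $S_1\ge(\sqrt s-\sqrt{S_2})^2+g^2$, which proves (6).

Start at $t=M$ and apply (6) until $L$ is reached. As $X\le4$, there are at most $4/g^2$ steps. Hence $L\le M\cdot32^{4/g^2}$, contrary to the choice of $L$. ∎

**Proof of Theorem 4.** Given a sequence of rules, show $\theta[j]$ at the tick when rule $j$ would finish. This plan has capacity 1, so $F_P(1)\ge V_{\rm seq}$.

For the other bound, choose $0<\beta\le1/2$ with $\sum_j(h(\beta)+\beta t_j)<1$. Take any plan of capacity 1. Let $s_j(\ell)$ be the best probability of guessing one object's $\theta[j]$ from its signals up to tick $\ell$. The sets $S(\ell)=\{j:s_j(\ell)\ge1-\beta\}$ increase with $\ell$.

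By Fano's inequality and the independence of the strings,

$$\sum_{j\in S(\ell)}\big(t_j-h(\beta)-\beta t_j\big)\le\ell.$$

The times are integers, so $\sum_{j\in S(\ell)}t_j\le\ell$. Running the rules in the order in which they enter these sets completes all of $S(\ell)$ by tick $\ell$.

For $j\notin S(\ell)$, the probability that a policy selects $j$ and guesses all $r$ strings correctly is at most $s_j(\ell)^r\le(1-\beta)^r$. Its expected quality at tick $\ell$ is therefore at most $\max_{j\in S(\ell)}q_j+m(1-\beta)^r$, where an empty maximum is zero. Averaging over $P$ proves the bound. ∎

**Proof of Corollary 3.** Form a new task whose types are the records of positive probability. In it, each object's original type is drawn from its posterior at the start of the episode and remains hidden. Averaging out these hidden types gives a task in the sense of Definition 1.

Given all the records, a program's expected value in the original world equals its value in the new task, up to the probability that two of the $r$ names coincide. That probability is at most $r^2/N$. Now apply Theorem 2 to the new task. ∎
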